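# Fundamental Limits on the Bias of Information Estimators for Smooth Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nearest neighbor estimators of entropy and mutual information are usually analyzed by bounding the bias and the variance separately. For $d$-dimensional densities with bounded Hessian and tail exponent $\tau\in(0,1]$, Zhao and Lai bounded the bias of the truncated Kozachenko–Leonenko estimator by $O(N^{-2\tau/(d+2)}\ln N)$. We determine how far any estimator can improve on this bound. For every $V\ge C/N$, the smallest worst-case bias among entropy estimators with variance at most $V$ is, up to constant factors,
$$\Big(N^{-\frac{2}{d+2}}\,\ell^{-\frac{2d+2}{d+2}}\Big)^{\tau},\qquad \ell=\min\{N,\ln(N+V)\}.$$
Thus any gain in the exponent requires a variance that is exponential in a power of $N$. With unrestricted variance, the smallest bias has order $N^{-2\tau}$ in every dimension. The lower bound persists when the constants may depend on the density. The same formula holds for mutual information, apart from one range of very large $V$ with $\tau<1$, in which we prove only the upper bound.

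## I. Introduction

Entropy and mutual information of continuous random variables often have to be estimated from samples. Two common choices are the Kozachenko–Leonenko (KL) entropy estimator [2] and the Kraskov–Stögbauer–Grassberger (KSG) mutual information estimator [3]. Their variances decay at nearly the parametric rate, so most of the theory concerns their bias [4]–[9]. The bias is also the part of the error that remains when estimates from independent data sets are averaged.

Zhao and Lai [1] studied both estimators for densities that have a bounded Hessian and satisfy $P(f(X)\le t)\le\mu t^\tau$. Such densities may approach zero and may have unbounded support. For the truncated KL estimator they proved the bias bound $O(N^{-2\tau/(d+2)}\ln N)$, and they proved a similar bound, with one more term, for the KSG estimator. For $\tau=1$ they also showed that the minimax mean square error of entropy estimation is at least of order
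$$N^{-\frac4{d+2}}(\ln N)^{-\frac{4d+4}{d+2}}+N^{-1}.\tag{1}$$

However, (1) restricts the bias only for estimators whose variance is smaller than (1). For $d=1$, where [1] improves the bias exponent of [4] from $1/2$ to $2/3$, the bound (1) is just $1/N$ and does not show whether $2/3$ is final. In higher dimensions, it does not show how much bias can be removed by accepting a larger variance. This paper answers both questions.

Firstly, we prove a lower bound on the bias of every entropy estimator, at every variance level. We match it, up to a constant factor, with a corrected nearest neighbor estimator. It follows that the exponent $2\tau/(d+2)$ is optimal among all estimators whose variance grows at most polynomially in $N$.

Secondly, we obtain the corresponding result for mutual information, under the assumptions used in [1] for the KSG estimator.

Thirdly, we extend the lower bound to rates stated for each fixed density, which is the form of the bias theorems in [1]. We also determine the best accuracy achievable by averaging over independent batches.

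Sections II and III treat entropy and mutual information. Section IV contains the two extensions, Section V gives examples, and Section VI concludes. The main text outlines the proofs, and the appendices give them in full.

## II. Entropy Estimation

Let $X_1,\dots,X_N$ be i.i.d. samples from a pdf $f$ on $\mathbb R^d$, and let $h(f)=-\int f\ln f$. Fix $\tau\in(0,1]$.

**Assumption 1.** The pdf $f$ satisfies:

(a) $\nabla f$ is $M$-Lipschitz in the Euclidean norm;

(b) $P(f(X)\le t)\le\mu t^\tau$ for all $t>0$.

Denote the class of such pdfs by $\mathcal F$. Up to the values of the constants, these are the assumptions of Theorem 6 in [1], and for $\tau=1$ those of Theorem 1 in [1]. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on the dimensions, on $\tau$ and on the constants of the class.

An estimator is any measurable function of the samples that is integrable under every pdf in the class. For $0<V\le\infty$, define
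$$B_h(N,V)=\inf\Big\{\sup_{f\in\mathcal F}|\mathbb E_f\hat h-h(f)|\ :\ \sup_{f\in\mathcal F}\operatorname{Var}_f\hat h\le V\Big\},$$
and
$$\ell=\min\{N,\ln(N+V)\},\qquad \rho_d(N,V)=\Big(N^{-\frac2{d+2}}\ell^{-\frac{2d+2}{d+2}}\Big)^\tau.\tag{2}$$

**Theorem 1.** *Let $\mu\ge2$ and let $M$ be sufficiently large. Then for all sufficiently large $N$ and all $0<V\le\infty$,*
$$B_h(N,V)\ge c\,\rho_d(N,V).$$

*Proof.* (Outline) We use many small bumps, each with mass between $0$ and about $\ell/N$. When one mass varies, the mean of any estimator is a polynomial of degree at most $N$ in that mass. The variance constraint makes the terms of degree above about $\ell$ negligible. The entropy contains a term $x\ln x$, which a polynomial of such degree cannot follow near zero. We add up the resulting errors by changing the prior of one bump at a time. The details are in Appendix A. ∎

We now construct a matching estimator. Let $\Phi(s)=\int fe^{-sf}$, which is the function used to state the tail condition in [1], [4]. With $\gamma$ denoting Euler's constant,
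$$h(f)=\gamma+\int_0^\infty\big[\Phi(s)-\mathbf 1(s\le1)\big]\frac{ds}s.\tag{3}$$

Let $n=N/2$, and suppose first that we observe a Poisson process $\Pi$ with intensity $nf$. For $s>0$, put $r=\frac12(s/n)^{1/d}$. For $y\ne0$, define the following polynomial in $z$:
$$\kappa_z(y)=(1-z)\sum_{j\ge0}(2^dz)^j\,\mathbf 1(\|y\|_\infty<2^{-j}r).$$
For a finite set $\omega$ not containing $x$, let $\xi_k(x,\omega)$ be the sum of the coefficients of $z^0,\dots,z^k$ in $\prod_{y\in\omega}(1-\kappa_z(y-x))$. We estimate $\Phi(s)$ by
$$\hat\Phi_k(s)=\frac1n\sum_{x\in\Pi}\xi_k(x,\Pi\setminus\{x\}).$$

Given an integer $1\le L\le n$, let $U_{L-1}$ be the Chebyshev polynomial of the second kind, and define
$$\sum_{j=1}^{2L-1}a_jy^j=\frac{y\,U_{L-1}(\sqrt y)^4}{L^4},\qquad S=\Big(\frac nL\Big)^{\frac2{d+2}},\qquad W(s)=\sum_ja_j\mathbf 1(s\le jS).\tag{4}$$
Let $s_0=SL^{1-d}$. Set $k(s)=0$ for $s\le s_0$, and $k(s)=\lceil9+3Md\rceil L$ for $s>s_0$. Define
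$$\tilde h(\Pi)=\gamma+\int_0^\infty\Big[W(s)\hat\Phi_{k(s)}(s)-\frac{|\Pi|}n\mathbf 1(s\le1)\Big]\frac{ds}s.\tag{5}$$
The estimator based on the actual samples is
$$\hat h_L=\sum_{\nu=0}^Ne^{-n}\frac{n^\nu}{\nu!}\,\tilde h(\{X_1,\dots,X_\nu\}).$$
For a given $L$, it does not depend on $\mu$ or $\tau$.

With $L=1$ and $k(s)$ replaced by $0$, the expression (5) becomes $\gamma+n^{-1}\sum_{x\in\Pi}\ln\min\{n(2\epsilon(x))^d,S\}$, in which $\epsilon(x)$ is the nearest neighbor distance. This is the Poisson version of the truncated KL estimator in [1], with the same order of truncation radius.

**Theorem 2.** *There is $c_0>0$ such that for all integers $1\le L\le c_0N$ and all $f\in\mathcal F$,*
$$|\mathbb E_f\hat h_L-h(f)|\le C\Big(N^{-\frac2{d+2}}L^{-\frac{2d+2}{d+2}}\Big)^\tau,\qquad \operatorname{Var}_f\hat h_L\le\frac CN\Big(1+e^{CL}N^{-\frac{2\tau}{d+2}}\Big).\tag{6}$$
*Consequently, there is $C_0$ such that $B_h(N,V)\lesssim\rho_d(N,V)$ for all sufficiently large $N$ and all $V\ge C_0/N$.*

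*Proof.* (Outline) The truncated KL estimator is biased because $f$ is not constant on a ball, and because the integral (3) is cut off. The factor $\xi_k$ reduces the first error geometrically in $k$. The weight $W$ reduces the second from $S^{-\tau}$ to $(L^2S)^{-\tau}$. Both corrections act only at $s>s_0$, where they multiply the variance by at most $e^{CL}$. See Appendix B. ∎

The restriction $V\ge C_0/N$ is necessary, up to its constant.

**Proposition 1.** *Under the conditions on $M$ and $\mu$ in Theorem 1, if $V\le1/(100N)$, then $B_h(N,V)\ge1/30$.*

The proof is at the end of Appendix A. Solving $\rho_d(N,V)\asymp N^{-a}$ for $\ell$ gives the cost of a better exponent.

**Corollary 1.** *Under the conditions of Theorem 1, let $2\tau/(d+2)<a<2\tau$. Let $V^*$ be the infimum of the worst-case variance over estimators with worst-case bias at most $N^{-a}$. Then*
$$\ln V^*\asymp N^{\frac{(d+2)a/\tau-2}{2d+2}}.$$
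*Moreover, $B_h(N,\infty)\asymp N^{-2\tau}$.*

We now relate these results to earlier work. The closest results for continuous distributions are (1) and those of Han, Jiao, Weissman and Wu [10]. The latter determine the minimax mean square error when smoothness is measured in $L_p$ with $2\le p<\infty$, for compact support or rapidly decaying tails. For $p=\infty$ they prove a lower bound of the form (1). Neither work gives a lower bound on the bias of estimators with large variance.

For discrete distributions, Paninski [11] used the polynomial form of an estimator's mean to exclude unbiased entropy estimation. He also observed that minimizing the bias makes the variance very large; see also [12]. Lower bounds for bias–variance tradeoffs in other models were developed by Low [13] and by Derumigny and Schmidt-Hieber [14].

Several of our tools are known. The use of moment matching and polynomial approximation comes from [15]–[17], and we use the same type of bump family as [1], [10]. The orthogonal expansion of the likelihood goes back to Bhattacharyya [18]. Extrapolation of nearest neighbor estimators appears in [7], [8]. Keeping the coefficients up to $z^k$ is a form of Smolyak's construction [19], and related truncations are used for higher order influence functions [20].

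## III. Mutual Information Estimation

Let $(X,Y)$ take values in $\mathbb R^{d_x}\times\mathbb R^{d_y}$, and write $d=d_x+d_y$.

**Assumption 2.** The joint pdf and both marginal pdfs satisfy Assumption 1, and both conditional pdfs are bounded by $C_e$.

These are the conditions of Theorems 4 and 7 in [1], since Assumption 1(a) implies that a pdf is bounded. The pdfs in our lower bounds are infinitely differentiable, so their Hessians exist everywhere, as [1] requires. Define $B_I(N,V)$ in the same way as $B_h(N,V)$, for this class and the functional $I(X;Y)$.

**Theorem 3.** *There is $C_0$ such that $B_I(N,V)\lesssim\rho_d(N,V)$ for all sufficiently large $N$ and all $V\ge C_0/N$. Conversely, let $\mu\ge2$ and let $M$, $C_e$ and $N$ be sufficiently large. Then $B_I(N,V)\gtrsim\rho_d(N,V)$ whenever*
$$\tau=1,\qquad\text{or}\qquad\ell\le N^{1/(d+3)},\qquad\text{or}\qquad\ell=N.\tag{7}$$

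*Proof.* (Outline) The upper bound applies Theorem 2 to three entropies. For the lower bound, we arrange the bumps in rectangular arrays, and add a fixed mass to each row and column. This mass keeps the conditional pdfs bounded. It also makes the marginal entropies analytic in each bump mass, so they cannot cancel the singularity of the joint entropy. See Appendix C. ∎

The bound in [1] for the KSG estimator is $O(N^{-2\tau/(d+2)}\ln N+N^{-\min\{d_x,d_y\}/d})$. By Theorem 3, no estimator with polynomial variance improves the exponent of the first term. The second term is not forced by the estimation problem.

## IV. Extension to Fixed Distributions and Averaged Estimators

The least favorable pdfs in Theorems 1 and 3 change with $N$. This leaves the possibility of a faster rate for every fixed pdf, with a constant depending on that pdf. The next theorem excludes it.

**Theorem 4.** *Let the constants of the class be as in Theorem 1, and let $b_N,V_N\in(0,\infty)$. Suppose that a sequence of estimators satisfies, for each fixed $f\in\mathcal F$,*
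$$|\mathbb E_f\hat h_N-h(f)|=O(b_N),\qquad\operatorname{Var}_f\hat h_N=O(V_N),$$
*with constants that may depend on $f$. Then $\liminf_N b_N/\rho_d(N,V_N)>0$. The same holds for mutual information, with constants as in Theorem 3, if $(N,V_N)$ satisfies (7) for all large $N$.*

*Proof.* (Outline) We place the constructions for infinitely many sample sizes in one pdf and apply the Baire category theorem. See Appendix D. ∎

Next, suppose that an estimator $\hat h$ is applied to $R$ independent batches of $N$ samples, and let $\bar h$ be the average of the results.

**Corollary 2.** *Under the conditions of Theorem 1, uniformly in $R\ge1$,*
$$\inf_{\hat h}\sup_{f\in\mathcal F}\mathbb E_f(\bar h-h(f))^2\asymp\rho_d(N,R)^2+\frac1{NR}.$$

*Proof.* The mean square error equals the squared bias of $\hat h$ plus $\operatorname{Var}_f\hat h/R$. If it is at most $1$ on $\mathcal F$, then $\operatorname{Var}_f\hat h\le R$, and Theorem 1 gives the first term of the lower bound. Proposition 1 gives the second.

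For the upper bound, apply Theorem 2 with $V=C_0/N$ if $R\le N^8$, and with $V=\sqrt R$ otherwise. In both cases $\rho_d(N,V)\asymp\rho_d(N,R)$. In the second case, $V/R\le N^{-4}\le\rho_d(N,R)^2$. ∎

The case $R=1$ gives the minimax mean square error for every $\tau$. In particular, the logarithmic factor in (1) is exact.

## V. Examples

Table I evaluates our formulas for $\tau=1$. All entries are orders of magnitude.

**Table I. The cost of reducing the bias**

| $d$ | Bias bound in [1] | Least bias with polynomial variance | $\ln V$ needed for bias $N^{-1}$ | Least bias overall |
|---|---|---|---|---|
| 1 | $N^{-2/3}\ln N$ | $N^{-2/3}(\ln N)^{-4/3}$ | $N^{1/4}$ | $N^{-2}$ |
| 2 | $N^{-1/2}\ln N$ | $N^{-1/2}(\ln N)^{-3/2}$ | $N^{1/3}$ | $N^{-2}$ |
| 4 | $N^{-1/3}\ln N$ | $N^{-1/3}(\ln N)^{-5/3}$ | $N^{2/5}$ | $N^{-2}$ |
| 6 | $N^{-1/4}\ln N$ | $N^{-1/4}(\ln N)^{-7/4}$ | $N^{3/7}$ | $N^{-2}$ |

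The simulations in [1] show a bias exponent of $0.97$ for the one-dimensional Gaussian. No estimator with polynomial variance has this exponent throughout $\mathcal F$. Also, for $d=1$, Corollary 2 shows that averaging attains the parametric rate $1/(NR)$ if and only if $R\lesssim N^{1/3}(\ln N)^{8/3}$.

## VI. Conclusion

We have determined the optimal bias of entropy estimation under the assumptions of [1], for every variance level above a constant multiple of $1/N$. With polynomial variance, the entropy bias bounds in [1] can be improved only by an explicit logarithmic factor. We have not optimized the constants of our estimator, and we make no claim about its performance at moderate sample sizes.

For mutual information, the range $\tau<1$, $N^{1/(d+3)}<\ell<N$ remains open. Our upper bound does not use the boundedness of the conditional pdfs, and this condition may permit a smaller bias there.

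## Appendix A. Proof of Theorem 1: the Lower Bound for Entropy

Write $\varphi(x)=x\ln x$. We first construct two priors that are concentrated at the scale $L^{-2}$.

**Lemma 1.** *There are absolute constants $K\ge1$ and $c_1>0$ with the following property. For each integer $L\ge1$, there are probability measures $\pi_+,\pi_-$ on $[0,1]$ with equal moments up to order $L$, such that*
$$\int x^2d\pi_\pm\le K^2L^{-4},\qquad\Delta:=\int\varphi\,d(\pi_+-\pi_-)\ge c_1L^{-2}.$$

*Proof.* On $[-\pi,\pi]$, the function $|\sum_{j=0}^{L-1}e^{ijt}|$ is at most $\min\{L,\pi/|t|\}$. It is at least $2L/\pi$ for $|t|\le\pi/L$. Its sixth power therefore has mean of order $L^5$. Divide the sixth power by its mean to obtain
$$J(t)=\sum_{|l|\le3L-3}J_le^{ilt},\qquad J_l=J_{-l}\ge0,\quad J_0=1.$$
The same bounds give $J(0)\gtrsim L$ and $\int t^4J(t)dt\lesssim L^{-4}$.

Let $\pi_\pm$ be the law of $x=\sin^2(t/2)$ when $t$ has density $(1\pm\cos4Lt)J(t)/(2\pi)$. The function
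$$J(t)\cos4Lt=\sum_lJ_l\cos((4L+l)t)$$
has only frequencies strictly between $L$ and $7L$. Hence both densities integrate to one, and the moments of $\pi_\pm$ agree up to order $L$. The second moment bound follows from $x^2\le t^4$.

Multiply the series $\ln x=-2\ln2-2\sum_{q\ge1}q^{-1}\cos qt$ by $x=(1-\cos t)/2$. For $q\ge2$, the coefficient of $\cos qt$ in $\varphi(x)$ is $1/(q^3-q)$. Thus
$$\Delta=\sum_l\frac{J_l}{(4L+l)^3-(4L+l)}\ge\frac{J(0)}{(7L)^3}\gtrsim L^{-2}.\qquad∎$$

For a parameter $\theta\in(0,1]$, set
$$L=\min\{N,\lceil6\ln(N+V)\rceil\},\quad w=\frac{\theta L}{25N},\quad H=w^{\frac1{d+2}},\quad\delta=\frac{H^2}{L^2}.\tag{8}$$
For $N\ge3$ we have $\ell\le L\le7\ell$, so $\delta^\tau\ge c\theta\rho_d(N,V)$. The constants $c,C$ never depend on $\theta$.

A *line* in $[0,1]^m$ is obtained by fixing all coordinates except one, which runs over $[0,1]$. Fix a direction $i$, and draw the other coordinates independently, each from $\pi_+$ or from $\pi_-$. We call a compact set $D\subseteq[0,1]^m$ *large* if, for every direction and every such assignment of priors, the resulting line lies in $D$ with probability at least $1-1/(2m)$.

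An example is
$$D_m=\Big\{u\in[0,1]^m:\ \sum_ju_j-\max_ju_j\le\frac{3Km}{L^2}\Big\}.$$
Indeed, the line lies in $D_m$ when $\sum_{j\ne i}u_j\le3Km/L^2$. This sum has mean at most $Km/L^2$ and variance at most $K^2m/L^4$. By Chebyshev's inequality, the failure probability is at most $1/(4m)$.

**Lemma 2.** *Let $D$ be large, and let $g_0,\dots,g_m$ be pdfs. Suppose that*
$$f_u=f_0+w\sum_{j=1}^mu_j(g_j-g_0),\qquad u\in D,$$
*are pdfs with $f_u\ge wu_jg_j+g_0/2$ for all $j\ge1$, and that $T(f_u)$ is continuous in $u$. Suppose also that there is a sign $\sigma$ with the following property. On every line in $D$, with running coordinate $x$, the value $T(f_u)$ is the sum of $\sigma\varphi(wx)$, an affine function, and at most five terms $\pm\varphi(a\pm wx)$ with constants $a\ge2w$.*

*If $N\ge N_0(\theta)$, then every estimator with $\operatorname{Var}_{f_u}\hat T\le NV$ on $D$ satisfies*
$$\sup_{u\in D}|\mathbb E_{f_u}\hat T-T(f_u)|\ge\frac{c_1mw}{12L^2}.$$

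*Proof.* Fix a line in $D$ in direction $i$. Write $f_{(x)}$ and $\mathbb E_x$ for the pdf and the expectation along it. Put $\psi=w(g_i-g_0)/f_{(1)}$, with $0/0=0$. Then $|\psi|\le1$, $\mathbb E_1\psi=0$ and $\mathbb E_1\psi^2\le\mathbb E_1|\psi|\le2w$. Since $f_{(x)}=f_{(1)}(1+(x-1)\psi)$,
$$\mathbb E_x\hat T=\sum_{q=0}^N(x-1)^q\,\mathbb E_1[\hat T\Psi_q],$$
in which $\Psi_q$ is the $q$-th elementary symmetric polynomial in $\psi(X_1),\dots,\psi(X_N)$. For $q>L$, we have $\mathbb E_1\Psi_q=0$ and
$$\mathbb E_1\Psi_q^2=\binom Nq(\mathbb E_1\psi^2)^q\le\Big(\frac{2eNw}q\Big)^q\le4^{-q}.$$
If $L<N$, then $2^{-L}\le(N+V)^{-4}$. By the Cauchy–Schwarz inequality, the terms with $q>L$ then contribute at most $\sqrt{NV}\,2^{-L}\le N^{-3}$. If $L=N$, there are no such terms, and no variance bound is needed.

For $q\ge2$, the coefficient of $x^q$ in $\varphi(a\pm wx)$ has absolute value $w^q/(q(q-1)a^{q-1})\le w2^{-q}$. Let $b(u)=\mathbb E_{f_u}\hat T-T(f_u)$. On the line, $b+\sigma w\varphi(x)$ is therefore within $N^{-3}+5w2^{-L}$ of a polynomial of degree at most $L$. Lemma 1 gives
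$$-\sigma\int b\,d(\pi_+-\pi_-)\ge w\Delta-2N^{-3}-10w2^{-L}\ge\frac{w\Delta}2.\tag{9}$$
The last step holds for $N\ge N_0(\theta)$, because $w\Delta\ge c_1\theta/(25N^2)$, $\Delta\ge c_1L^{-2}$ and $L\ge\ln N$.

Let $\bar b=\sup_D|b|$, which we may assume finite, and extend $b$ by zero outside $D$. Let $A_i$ be the mean of $-\sigma b$ under $\pi_+^{\otimes i}\otimes\pi_-^{\otimes(m-i)}$. To bound $A_i-A_{i-1}$, condition on the coordinates other than $i$. Lines in $D$ satisfy (9), and all other lines contribute at least $-2\bar b$. Hence
$$A_i-A_{i-1}\ge\frac{w\Delta}4-\frac{\bar b}m.$$
Summing over $i$ gives $2\bar b\ge A_m-A_0\ge mw\Delta/4-\bar b$. ∎

We now construct the pdfs. Let $g$ be the $d$-fold product of a fixed $C^\infty$ pdf supported in $(0,1)$. A *cell* of side $H$ and mass $p$ is a translate of $pH^{-d}g(x/H)$. Its volume is $H^d$, its height is at most $CpH^{-d}$, and its Hessian is bounded by $CpH^{-d-2}$, where $C$ depends only on $d$. Different cells always occupy disjoint cubes.

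A group of cells with total volume $v$ and total mass $p$ contributes at most
$$\min\{tv,p\}\le t^\tau v^\tau p^{1-\tau}$$
to $P(f(X)\le t)$. We call $v^\tau p^{1-\tau}$ the *cost* of the group. Assumption 1(b) holds if the cells can be divided into groups with total cost at most $\mu$.

Take $m=\lceil\theta H^{-d}\delta^{\tau-1}\rceil$ cells of side $H$, with masses $wu_j$ for $u\in D_m$. We call this collection a *block*. Its Hessian is bounded by a constant depending only on $d$, since $w=H^{d+2}$.

The heaviest cell has mass and cost at most $H^d$. The other cells have volume at most $mH^d$ and mass at most $3KmH^d\delta$. Their mass and cost are thus at most
$$3KmH^d\delta^{1-\tau},\tag{10}$$
which is at most $3K(\theta+H)$. Hence the block has mass and cost at most $C\theta^{1/(d+2)}$.

Fix $\theta$ so that this bound is at most $1/2$. Put the remaining mass in one cell $g_0$ of side $1$, called the *reservoir*. Then $f_u\in\mathcal F$ for all $u\in D_m$. For pdfs $g_j$ with disjoint supports,
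$$h\Big(\sum_jp_jg_j\Big)=-\sum_j\varphi(p_j)+\sum_jp_jh(g_j),$$
so Lemma 2 applies with $\sigma=-1$. Finally,
$$mw/L^2=mH^d\delta\ge\theta\delta^\tau\ge c\theta^2\rho_d(N,V).$$
This proves Theorem 1.

### A. Proof of Proposition 1

Take two cells of side $1$ with masses $t$ and $1-t$, where $1/4\le t\le1/2$. The mean of the estimator is a polynomial in $t$. Its derivative is the covariance of the estimator with the score, and the score has variance $N/(t(1-t))\le16N/3$. If $V\le1/(100N)$, the mean changes by less than $0.06$ over the interval. The entropy changes by more than $0.13$. The bias therefore exceeds $1/30$ at one endpoint. ∎

## Appendix B. Proof of Theorem 2: the Bias and Variance of the Corrected Estimator

Let $B(x,r)$ be the open $\ell_\infty$ ball, and let $f_r(x)$ be the average of $f$ over it. Taylor's formula gives
$$|f_r(x)-f(x)|\le Mdr^2/6.\tag{11}$$
Taking $r=1$ shows that $f\le1+Md$. Consequently,
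$$0\le1-\Phi(s)\le(1+Md)s,\qquad\Phi(s)=\int_0^\infty P(f(X)\le t/s)\,e^{-t}dt\le\mu s^{-\tau}.\tag{12}$$
These bounds justify integrating the identity $-\ln y=\gamma+\int_0^\infty(e^{-sy}-\mathbf 1(s\le1))\,ds/s$ at $y=f(x)$ against $f$. This proves (3), and shows that $|h(f)|\le C$.

We use two facts about $\Pi$ [21, Theorems 4.1 and 18.7]. The Mecke equation states that, for bounded measurable $G$,
$$\mathbb E\sum_{x\in\Pi}G(x,\Pi\setminus\{x\})=n\int\mathbb E\,G(x,\Pi)f(x)dx.$$
The Poincaré inequality states that, for square integrable $Z=Z(\Pi)$,
$$\operatorname{Var}Z\le n\int\mathbb E(D_yZ)^2f(y)dy,\qquad D_yZ=Z(\Pi\cup\{y\})-Z(\Pi).$$

Let $\chi_j(y)=2^{jd}\mathbf 1(\|y\|_\infty<2^{-j}r)$. The factor $1-\kappa_z(y)$ equals $1$ outside $B(0,r)$. Inside it, the factor equals
$$-\sum_{j\ge1}z^j(\chi_j(y)-\chi_{j-1}(y)).$$
This expression vanishes at $z=0$, and has modulus at most $1$ for $|z|\le2^{-d-1}$. Cauchy's estimate for the coefficients of the product gives
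$$|\xi_k(x,\omega)|\le\Gamma_k\,\mathbf 1(|\omega\cap B(x,r)|\le k),\qquad\Gamma_k=2^{(d+1)k+1}.\tag{13}$$
Moreover, $\xi_k$ depends only on $\omega\cap B(x,r)$, and equals $1$ if this set is empty. Define $\eta=\eta(s)=Md\,sr^2$.

**Lemma 3.** $|\mathbb E\hat\Phi_k(s)-\Phi(s)|\le2^{-k}\eta e^\eta\mu s^{-\tau}$.

*Proof.* We have $n\int\chi_j(y-x)f(y)dy=sf_{2^{-j}r}(x)$. For $|z|\le2^{-d-1}$, conditioning on $|\Pi|$ gives
$$\mathbb E\prod_{y\in\Pi}(1-\kappa_z(y-x))=e^{-sG(z)},\qquad G(z)=f(x)+(1-z)\sum_{j\ge0}z^j\big(f_{2^{-j}r}(x)-f(x)\big).$$
The product is bounded on this disk, so expectation commutes with taking Taylor coefficients. Thus $\mathbb E\xi_k(x,\Pi)$ is the Taylor polynomial of $e^{-sG}$ of degree $k$, evaluated at $1$.

By (11), $G$ is analytic for $|z|<4$, and $|G(z)-f(x)|\le Mdr^2$ for $|z|\le2$. For $j\ge1$, the $j$-th coefficient of $e^{-sG}$ therefore has modulus at most $2^{-j}(e^\eta-1)e^{-sf(x)}$. Since $G(1)=f(x)$,
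$$|\mathbb E\xi_k(x,\Pi)-e^{-sf(x)}|\le2^{-k}\eta e^\eta e^{-sf(x)}.$$
The Mecke equation and (12) complete the proof. ∎

**Lemma 4.** *For all $s>0$ and $k\ge0$,*
$$\operatorname{Var}\hat\Phi_k(s)\le\frac{C^{k+1}e^\eta s^{-\tau}}n,\qquad\operatorname{Var}\Big[\hat\Phi_k(s)-\frac{|\Pi|}n\Big]\le\frac{C^{k+1}s}n.$$

*Proof.* Let $Z=n\hat\Phi_k(s)$. Call $x$ *sparse* if $B(x,r)$ contains at most $k$ points of $\Pi\setminus\{x\}$. Let $\nu_y$ be the number of sparse points of $\Pi$ in $B(y,r)$. This ball splits into $2^d$ cubes, within each of which all distances are less than $r$. Hence $\nu_y\le2^d(k+1)$. By (13),
$$|D_yZ|\le\Gamma_k\big(\mathbf 1(y\text{ is sparse})+2\nu_y\big)\le C^{k+1}.$$

Let $\lambda_x=sf_r(x)$, the mean number of points in $B(x,r)$. The Mecke equation gives
$$\int\mathbb E\big[\mathbf 1(y\text{ is sparse})+2\nu_y\big]f(y)dy=\int(1+2\lambda_x)P(\mathrm{Poi}(\lambda_x)\le k)f(x)dx.$$
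We have $P(\mathrm{Poi}(\lambda)\le k)\le2^ke^{-\lambda/2}$, $1+2\lambda\le8e^{\lambda/4}$ and $\lambda_x\ge sf(x)-\eta$. The last integral is thus at most $2^{k+3}e^\eta\Phi(s/4)$. The Poincaré inequality and (12) give the first bound.

For the second, $D_y(Z-|\Pi|)$ is bounded by $C^{k+1}$. It vanishes unless $\Pi$ meets $B(y,r)$, which has probability at most $\lambda_y\le(1+Md)s$. Apply the Poincaré inequality again. ∎

**Lemma 5.** *We have $W=1$ on $(0,S]$, $W=0$ on $(2LS,\infty)$ and $|W|\le81^L$. Moreover,*
$$0\le\int_0^\infty(1-W(s))\Phi(s)\frac{ds}s\le\frac{2\mu}\tau(L^2S)^{-\tau}.$$

*Proof.* Let $F(y)=\sum_ja_jy^j$ be the polynomial in (4). Then $F(1)=1$. The recurrence $U_{j+1}(x)=2xU_j(x)-U_{j-1}(x)$ shows that the absolute values of the coefficients of $U_j$ sum to at most $3^j$. The statements about $W$ follow.

Since $U_{L-1}(\cos t)=\sin Lt/\sin t$ and $e^{-v}/(1-e^{-v})^2\le v^{-2}$,
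$$0\le F(e^{-v})\le\min\{1,(L^2v)^{-2}\},\qquad v>0.$$
Assumption 1(b) then gives
$$\mathbb E F(e^{-sf(X)})\le\int_0^1P\Big(f(X)\le\frac1{L^2s\sqrt t}\Big)dt\le2\mu(L^2s)^{-\tau}.$$
The integral in the lemma equals
$$\sum_ja_j\int_{jS}^\infty\Phi(s)\frac{ds}s=\int_S^\infty\mathbb EF(e^{-sf(X)})\frac{ds}s,$$
and the claim follows. ∎

**1) Bias of $\tilde h$.** By (3), (5) and Lemmas 3 and 5,
$$|\mathbb E\tilde h-h(f)|\lesssim(L^2S)^{-\tau}+\int_0^{2LS}|W(s)|\,2^{-k(s)}e^{\eta(s)}\eta(s)s^{-\tau}\frac{ds}s.$$
The interchange of expectation and integration is justified by (12) and Lemmas 3 and 4. The definition of $S$ gives
$$\eta(s)=\frac{Md}4L\Big(\frac s{LS}\Big)^{1+2/d},\qquad\int_0^t\eta(s)s^{-\tau}\frac{ds}s\le\frac d2\eta(t)t^{-\tau}.$$

On $(0,s_0]$, we have $W=1$ and $\eta\le\eta(s_0)=MdL^{-d-1}/4$. This interval contributes at most
$$CL^{-d-1}L^{(d-1)\tau}S^{-\tau}\le C(L^2S)^{-\tau}.$$
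On $(s_0,2LS]$, we have $\eta\le2MdL$, and so $|W|2^{-k(s)}e^\eta\le4^{-L}$. This interval contributes at most $C4^{-L}L(LS)^{-\tau}\le C(L^2S)^{-\tau}$. Since $(L^2S)^{-1}=n^{-2/(d+2)}L^{-(2d+2)/(d+2)}$, the bias bound in (6) holds for $\tilde h$.

**2) Variance of $\tilde h$.** Since $S\ge1$, we have $W=1$ on $(0,1]$. By Lemma 4, the bracket in (5) has standard deviation at most $Cn^{-1/2}\min\{s^{1/2},s^{-\tau/2}\}$ for $s\le s_0$, and at most $e^{CL}n^{-1/2}s^{-\tau/2}$ for $s>s_0$. Minkowski's inequality gives
$$\sqrt{\operatorname{Var}\tilde h}\le Cn^{-1/2}\big(1+e^{CL}s_0^{-\tau/2}\big).$$
Absorbing powers of $L$ into $e^{CL}$ gives the variance bound in (6) for $\tilde h$.

**3) Fixed sample size.** Realize $\Pi$ as the first $\nu\sim\mathrm{Poi}(n)$ terms of an infinite i.i.d. sequence. Then $\hat h_L$ is the conditional expectation of $\tilde h\mathbf 1(\nu\le N)$ given $X_1,\dots,X_N$. The Chernoff bound gives $P(\nu>N)\le e^{-N/6}$. Therefore
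$$\operatorname{Var}\hat h_L\le\operatorname{Var}\tilde h+(\mathbb E\tilde h)^2e^{-N/6},\qquad|\mathbb E\hat h_L-\mathbb E\tilde h|\le(\mathbb E\tilde h^2)^{1/2}e^{-N/12}.$$
We have $|\mathbb E\tilde h|\le C$ and $\mathbb E\tilde h^2\le e^{CL}$. If $c_0$ is small, both additional errors are $O(e^{-N/24})$. They are negligible because the bounds in (6) are at least of order $N^{-2}$. This proves (6).

**4) Choice of $L$.** Let $C$ be the constant in (6). Take $L=\lfloor c\ell\rfloor$, with $c\le c_0$ and $Cc\le\tau/(d+2)$. For $V\ge1/N$, we have $N+V\le2N^2V$, so
$$e^{CL}N^{-2\tau/(d+2)}\le(2V)^{\tau/(d+2)}\le1+2V.$$
The variance is then at most $2C(1+V)/N$. This is at most $V$ when $V\ge4C/N$ and $N\ge4C$. For large $N$ we also have $L\asymp\ell$, which completes the proof. ∎

## Appendix C. Proof of Theorem 3: the Bounds for Mutual Information

For the upper bound, estimate each term of $h(X)+h(Y)-h(X,Y)$ by Theorem 2, with variance at most $V/9$. The sum has variance at most $V$. Its bias is $O(\rho_d(N,V))$, because $\rho_d=((\ell/N)^{2/(d+2)}\ell^{-2})^\tau$ is nondecreasing in $d$.

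For the lower bound, we keep the parameters (8) and use pdfs
$$f(x,y)=\sum_{a,b\ge0}p_{ab}\,\alpha_a(x)\beta_b(y).$$
Here $\alpha_a$ and $\beta_b$ are cells of mass one in $\mathbb R^{d_x}$ and $\mathbb R^{d_y}$. The cells $\alpha_0$ and $\beta_0$ have side $1$, and the reservoir is $g_0=\alpha_0\beta_0$. With $p_{a\cdot}$ and $p_{\cdot b}$ denoting row and column sums,
$$I(X;Y)=\sum_{a,b}\varphi(p_{ab})-\sum_a\varphi(p_{a\cdot})-\sum_b\varphi(p_{\cdot b}).\tag{14}$$
The block now consists of all entries other than $p_{00}$. In each of the two cases below, we show that its mass, and its cost in the joint and marginal pdfs, tend to zero with $\theta$, uniformly in $N$, $V$ and $u$. We then fix $\theta$ so that all of these are at most $1/2$.

### A. The case $\tau=1$ or $\ell\le N^{1/(d+3)}$

Put $\Lambda=L^{2(1-\tau)}$ and
$$Q=\lceil(HL)^{-2(1-\tau)}\rceil,\quad J_x=\lceil\theta\Lambda H^{-d_x}\rceil,\quad J_y=\lceil\theta\Lambda H^{-d_y}\rceil,\quad m=QJ_xJ_y.$$
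Take $Q$ arrays, each with its own $J_x$ rows and $J_y$ columns. The corresponding cells $\alpha_a,\beta_b$ have side $H$. Give the entries of the arrays masses $p_{ab}=wu_{ab}$. For $a,b\ne0$, set
$$p_{a0}=2H^{d_x+2},\qquad p_{0b}=2H^{d_y+2}.$$
The entry $p_{00}$ takes the remaining mass, and all other entries are zero.

If $\tau<1$, then $L\le7N^{1/(d+3)}$ and $H\le N^{-1/(d+3)}$, so $HL\le7$. If $\tau=1$, then $Q=1$. In either case $Q\le50(HL)^{-2(1-\tau)}$. With $\theta'=\theta+H\le2\theta^{1/(d+2)}$, we obtain
$$\max\{QJ_xH^{d_x},QJ_yH^{d_y}\}\le50\theta'H^{-2(1-\tau)},\qquad\theta^2\le mH^d\delta^{1-\tau}\le50\theta'^2.\tag{15}$$

**1) The parameter set.** Let $D$ consist of those $u\in D_m$ whose row sums are at most $6KH^{-d_y}$ and whose column sums are at most $6KH^{-d_x}$. For $\tau=1$, these restrictions hold automatically.

For $\tau<1$, a row sum under the priors has mean at most $2KH^{-d_y}$. Since $e^u\le1+2u$ on $[0,1]$, the Chernoff bound shows that it exceeds $5KH^{-d_y}$ with probability at most $e^{-1/H}$. Columns are treated in the same way, and the running coordinate adds at most $1$ to any sum. There are at most $2m$ rows and columns, and $m\le CH^{-d-4}$. The additional failure probability is therefore at most $2me^{-1/H}\le1/(4m)$ for large $N$. Hence $D$ is large.

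**2) Mass and tails.** For $u\in D$ and $a\ne0$,
$$2H^{d_x+2}\le p_{a\cdot}\le8KH^{d_x+2}.\tag{16}$$
By (10) and (15), the arrays have mass and cost at most $H^d+150K\theta'^2$. The entries $(a,0)$ with $a\ne0$ in the joint pdf, and the cells $a\ne0$ in the marginal pdf, each form a group of volume $v=QJ_xH^{d_x}$ and mass at most $8KH^2v$. By (15), each group has mass and cost at most $400K\theta'$. The same bounds hold for columns.

**3) Smoothness and conditional pdfs.** The array entries have mass at most $H^{d+2}$. Together with (16), its column version and the definitions of $p_{a0}$ and $p_{0b}$, this bounds the Hessians of all three pdfs by a constant depending only on $d$.

Where $\alpha_a(x)>0$, we have $f(y|x)=\sum_b(p_{ab}/p_{a\cdot})\beta_b(y)$. For $b\ne0$ and every $a$, we have $p_{ab}/p_{a\cdot}\le4H^{d_y}$ and $\beta_b\le CH^{-d_y}$. Since $\beta_0$ is also bounded, $f(y|x)$ is bounded by a constant depending only on $d$. The same holds for $f(x|y)$. Thus Assumption 2 is satisfied.

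**4) The bias.** Along a line in direction $(a,b)$, the terms of (14) that vary are $\varphi(wx)$ and those involving $p_{00}$, $p_{a\cdot}$, $p_{0\cdot}$, $p_{\cdot b}$ and $p_{\cdot0}$. Each of these five masses is at least $2w$ at $x=0$. Lemma 2 applies with $\sigma=+1$. By (15), the bias is at least $c\theta^2\delta^\tau\ge c\theta^3\rho_d(N,V)$.

### B. The case $\tau<1$ and $\ell=N$

Now $L=N$ and $w=\theta/25$. Put $\delta'=w/N^2$ and $m=\lceil\theta\delta'^{\,\tau-1}\rceil$. Let all cells have side $1$, and let the matrix be diagonal, with $p_{aa}=wu_a$ for $1\le a\le m$ and $u\in D_m$.

The Hessians and conditional pdfs are bounded by constants depending only on $d$. In each of the three pdfs, the heaviest cell of the block has mass and cost at most $w^{1-\tau}$. The other cells have mass and cost at most $3Km\delta'^{\,1-\tau}\le3K(\theta+w^{1-\tau})$.

By (14), $I(X;Y)=-\sum_a\varphi(p_{aa})$. Lemma 2 applies with $\sigma=-1$, and gives a bias of at least $cm\delta'\ge c\theta^2N^{-2\tau}$. ∎

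## Appendix D. Proof of Theorem 4: the Lower Bound for Fixed Distributions

Let $T$ denote $h$ or $I$, and let $\hat T_N$ denote the estimators. For each $\theta$ and all $N\ge N_0(\theta)$, Appendices A and C provide a block whose mass and costs are at most $\varepsilon(\theta)$, where $\varepsilon(\theta)\to0$ as $\theta\to0$. The bound from Lemma 2 for this block is at least $c\theta^3\rho_d(N,V)$.

Suppose that the conclusion fails. Choose $\theta_j\to0$ with $\sum_j\varepsilon(\theta_j)\le1/2$. Then choose increasing $N_j\ge N_0(\theta_j)$ such that
$$b_{N_j}\le\theta_j^4\,\rho_d(N_j,V_{N_j}).\tag{17}$$
Let $D^{(j)}$ be the parameter set of the block for $(\theta_j,N_j,V_{N_j})$. Place the blocks on disjoint cubes tending to infinity, with one common reservoir. For mutual information, different blocks share only row $0$ and column $0$.

Each point $\omega$ of the compact metrizable space $\Omega=\prod_jD^{(j)}$ defines a pdf $f_\omega$ in the class. The map $\omega\mapsto f_\omega$ is continuous pointwise, and hence in $L^1$. The marginals are then also continuous in $L^1$. Since $|\Phi_f(s)-\Phi_g(s)|\le\|f-g\|_1$, equations (3) and (12) and dominated convergence show that $T(f_\omega)$ is continuous.

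For each integer $k\ge1$, let $E_k$ be the set of $\omega$ such that, for all $j\ge k$,
$$|\mathbb E_{f_\omega}\hat T_{N_j}-T(f_\omega)|\le kb_{N_j},\qquad\operatorname{Var}_{f_\omega}\hat T_{N_j}\le kV_{N_j}.$$
By assumption, these sets cover $\Omega$.

Each $E_k$ is closed. To see this, fix $j\ge k$ and take a convergent sequence in $E_k$. The second moments of $\hat T_{N_j}$ are bounded along the sequence, and by Fatou's lemma also at the limit. For two joint densities $q,q'$ of the samples,
$$\Big|\int\hat T_{N_j}(q-q')\Big|^2\le\|q-q'\|_1\int\hat T_{N_j}^2(q+q').$$
Thus the means converge. A second use of Fatou's lemma gives the variance bound at the limit.

By the Baire category theorem, some $E_k$ has an interior point $\omega^*$. For all large $j$, the set $E_k$ contains every point that differs from $\omega^*$ only in coordinate $j$, and $k\le N_j$. Apply Lemma 2 to block $j$, with all other blocks held fixed. This gives
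$$kb_{N_j}\ge c\theta_j^3\,\rho_d(N_j,V_{N_j}).$$
Together with (17), it implies $k\theta_j\ge c$ for all large $j$, which contradicts $\theta_j\to0$. ∎
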